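\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Sg}{\boldsymbol{\Sigma}}
\newcommand{\Tf}{\boldsymbol{\theta}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\Bf}{\mathbf{b}}
\newcommand{\Vb}{\mathbf{V}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\ser}{\mathrm{ser}}
\newcommand{\all}{\mathrm{all}}
\newcommand{\init}{\mathrm{init}}

\begin{document}

\title{FedLinUCB-DW Revisited: A Short Regret Proof for Multiuser Collaborative Edge Inference via Batch Accounting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multiuser collaborative edge inference, devices that share an edge server use their combined latency measurements to learn where to split a neural network. Wu et al.\ recently proposed the algorithm FedLinUCB-DW for this task and bounded its regret. However, their proof rests on the analysis of asynchronous FedLinUCB, which reorders the rounds in order to compare the outdated statistics of a device with those of the whole system. We give a short proof that needs neither the reordering nor that comparison. It sums the confidence widths one upload at a time, using only the inequality $1+\operatorname{tr}\mathbf A\le\det(\Ib+\mathbf A)$ for positive semidefinite $\mathbf A$. Two lemmas cover the front end and the back end together, and the only imported result is the single-agent self-normalized concentration inequality. We recover the full regret bound, including the gains from device grouping and warm start, with explicit constants and for adaptively chosen active devices.
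\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{obile} devices can speed up deep neural network (DNN) inference by running the first layers locally and sending the intermediate output to an edge server~\cite{kang}. The best partition point depends on processor speeds and link rates that are seldom known beforehand. It can instead be learned from observed latencies, as the best action of a linear bandit~\cite{ans}.

Wu et al.~\cite{cans} extend this approach to many users in their system CANS. Its learning algorithm, FedLinUCB-DW, shares back-end measurements among all devices and front-end measurements among devices of one type, and it starts from offline data. Their main theorem bounds the cumulative regret of this algorithm.

The difficulty is that each device acts on an old copy of the server's statistics, and the copy may be arbitrarily out of date. The proof in~\cite{cans} passes through five lemmas and refers to He et al.~\cite{he} for three steps: a covariance comparison, a reordering argument that bounds the sum of confidence widths, and the entire back-end analysis.

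Our starting point is that the upload test already controls the widths. As long as a device does not upload, the squared widths in its buffer sum to at most the upload threshold, \emph{however old its copy is}. Moreover, each doubling of the server's determinant can make at most one batch per device out of date. This leads to the following contributions.
\begin{enumerate}
\item We bound the sum of squared widths by a direct count of batches (Lemma~\ref{lem:width}). The same count bounds the number of communications.
\item We prove one confidence lemma for both ends (Lemma~\ref{lem:conf}). Device heterogeneity enters once, as a deterministic bias.
\item We deduce the main theorem of~\cite{cans} with explicit constants, for every upload threshold and every heterogeneity level (Theorem~\ref{thm:main}).
\end{enumerate}

\textbf{Notations.} We write $[n]=\{1,\dots,n\}$ and $\|\xb\|_{\Vb}^2=\xb^\top\Vb\xb$. The symbol $\preceq$ denotes the positive semidefinite order, and $\log$ is the natural logarithm. The Gram matrix of vectors $\xb_s$ is $\sum_s\xb_s\xb_s^\top$.

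\section{Related Work}

\begin{table}[ht]
\centering\normalsize
\begin{tabular}{l|c|c}
\hline
 & \cite{cans}, with the steps it takes from \cite{he} & This paper\\ \hline
Reordering of rounds & Used & Not used\\ \hline
Current data compared with an outdated copy & Used & Not used\\ \hline
Elliptical potential lemma & Used & Not used\\ \hline
Heterogeneity bias & Carried through three lemmas & Bounded once\\ \hline
Communication bound & Separate argument & Same count\\ \hline
Self-normalized inequality \cite{aps} & Used & Used\\ \hline
\end{tabular}
\caption{Ingredients of the two analyses of FedLinUCB-DW.}
\label{tab:compare}
\end{table}

\textbf{Distributed Linear Bandits.} Updating an estimate only when a determinant has grown goes back to~\cite{aps}. Such tests schedule synchronous communication in~\cite{wang} and asynchronous communication in~\cite{li,he}. The approach of~\cite{he} has since been adapted to linear Markov decision processes~\cite{min}, finite action sets~\cite{fan} and sketched statistics~\cite{yang}. We know of no proof of the theorem of~\cite{cans} other than the original, with which Table~\ref{tab:compare} compares ours.

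The closest earlier work is~\cite{he}, and we keep three of its ideas. The first is to write the noise at the server as the total noise minus the buffered noise, and to change norms by means of the upload test. The second is to divide time by doublings of the server's determinant, as their communication bound does. The third is to charge a few exceptional rounds at the worst-case regret. Our contribution is to show that a count of the kind used for communication bounds the widths directly, so that the rest of their regret analysis can be omitted.

\textbf{Single-Agent Techniques.} The trace--determinant inequality is elementary and well known. Zhou~\cite{zhou} uses it to sum squared widths over the blocks of a single rarely updating learner, and also normalizes each block by its frozen covariance matrix. Accumulated squared widths serve as a switching criterion in~\cite{zhao}. In those settings the blocks follow one another, whereas batches of different devices overlap in time. Our bias estimate is the one in~\cite{cans}, a projection bound familiar from misspecified linear models~\cite{zanette}. Counting the expected number of confidence failures is borrowed from the analysis of UCB1~\cite{auer}.

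\section{Problem Formulation}

This section recalls the model of~\cite{cans}.

\textbf{Latency Model.} There are $M$ devices, divided into groups $\mathcal G_1,\dots,\mathcal G_K$ of sizes $M_1,\dots,M_K$. Device $m$ lies in group $g(m)$. Each partition point $p$ in a finite set $\mathcal P$ has a front-end feature $\xb^f_p\in\mathbb R^{d_f}$ and a back-end feature $\xb^b_p\in\mathbb R^{d_b}$. In round $t\in[T]$, one device $m_t$ is active. It chooses $p_t\in\mathcal P$ and observes
\[
\ell^f_t=\langle\Tf^f_{m_t},\xb^f_{p_t}\rangle+\eta^f_t,\qquad
\ell^b_t=\langle\Tf^b,\xb^b_{p_t}\rangle+\eta^b_t .
\]
The parameters are unknown, and $\|\xb^f_p\|\le L_f$, $\|\xb^b_p\|\le L_b$, $\|\Tf^f_m\|\le S_f$, $\|\Tf^b\|\le S_b$. Before round 1, each device also has $n_{\mathrm{off}}$ offline samples from its own front-end model.

\begin{assumption}\label{as:noise}
List the offline samples first and the rounds after them. There is a filtration $(\mathcal F_s)$ along this list such that the device and features of item $s$ are $\mathcal F_{s-1}$-measurable, and each of its noises $\eta^i_s$, $i\in\{f,b\}$, is $\mathcal F_s$-measurable and conditionally $R_i$-sub-Gaussian:
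\[
\mathbb E\big[e^{a\eta^i_s}\mid\mathcal F_{s-1}\big]\le e^{a^2R_i^2/2}\qquad\text{for all }a\in\mathbb R .
\]
\end{assumption}

\begin{assumption}\label{as:group}
If $g(m)=g(m')$, then $\|\Tf^f_m-\Tf^f_{m'}\|\le\epsilon$.
\end{assumption}

Assumption~\ref{as:noise} spells out the condition on offline noise that is used in \cite[Lemma~1]{cans}. It allows $m_t$ to depend on the whole past, and it allows the two noises of a round to be dependent.

\textbf{Regret.} With $\mu_m(p)=\langle\Tf^f_m,\xb^f_p\rangle+\langle\Tf^b,\xb^b_p\rangle$, the cumulative regret is
\[
\mathrm{Reg}(T)=\sum_{t=1}^T\Big(\mu_{m_t}(p_t)-\min_{p\in\mathcal P}\mu_{m_t}(p)\Big).
\]
Every summand is at most $\Delta:=2(L_fS_f+L_bS_b)$.

\section{Algorithm}

We first describe FedLinUCB-DW in a form that treats both ends alike. We then state the regret and communication bounds, whose proofs are in the supplementary material.

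\subsection{FedLinUCB-DW as a Family of Pools}

The algorithm keeps $K+1$ separate sets of statistics, which we call \emph{pools}. Pool $0$ holds the back-end data of all devices, and pool $k\in[K]$ holds the front-end data of $\mathcal G_k$. Table~\ref{tab:pools} fixes the notation. A round belongs to a pool if its active device does, and $N_k(t)$ counts the rounds of pool $k$ in $[t]$. Thus $N_0(t)=t$.

\begin{table}[ht]
\caption{Notations for the pools.}
\label{tab:pools}
\centering\normalsize
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Notation} & \textbf{Pool $k=0$} & \textbf{Pool $k\in[K]$}\\ \hline
number of devices $M_k$ & $M$ & $|\mathcal G_k|$\\ \hline
feature $\xb_{k,p}$ and parameter $\Tf_{k,m}$ & $\xb^b_p,\ \Tf^b$ & $\xb^f_p,\ \Tf^f_m$\\ \hline
$d_k,L_k,S_k,R_k$ & $d_b,L_b,S_b,R_b$ & $d_f,L_f,S_f,R_f$\\ \hline
ridge parameter $\lambda_k>0$ and threshold $\alpha_k>0$ & $\lambda_b,\ \alpha_b$ & $\lambda_f,\ \alpha_f$\\ \hline
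heterogeneity $\epsilon_k$ & $0$ & $\epsilon$\\ \hline
number of offline samples $o_k$ & $0$ & $M_kn_{\mathrm{off}}$\\ \hline
\end{tabular}
\end{table}

For pool $k$, the server stores a pair $(\Sg^\ser_k,\Bf^\ser_k)$. Its initial value is $(\lambda_k\Ib+\sum\xb\xb^\top,\ \sum\ell\xb)$, where the sums run over the offline samples $(\xb,\ell)$ of the pool. Let $\rho_k$ be the least eigenvalue of this offline Gram matrix, so that $\rho_0=0$. Each device $m$ of the pool has a \emph{copy} $(\Sg_{k,m},\Bf_{k,m})$, initially equal to the server's pair, and an estimate $\widehat\Tf_{k,m}=\Sg_{k,m}^{-1}\Bf_{k,m}$. It also has a \emph{buffer} of samples, initially empty, with Gram matrix $\Sg^\loc_{k,m}$.

In round $t$, the device $m=m_t$ uses radii $\beta_{k,t}$, determined before the noise of that round, to choose
\begin{equation}\label{eq:select}
p_t\in\arg\min_{p\in\mathcal P}\sum_{k\in\{0,g(m)\}}\Big(\langle\widehat\Tf_{k,m},\xb_{k,p}\rangle-\beta_{k,t}\|\xb_{k,p}\|_{\Sg_{k,m}^{-1}}\Big),
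\end{equation}
with ties broken by a fixed rule. In each of its two pools, it then puts the new sample in its buffer and tests whether
\begin{equation}\label{eq:test}
\det(\Sg_{k,m}+\Sg^\loc_{k,m})>(1+\alpha_k)\det\Sg_{k,m}.
\end{equation}
If so, it \emph{uploads}: the buffer's sums $(\sum\xb\xb^\top,\sum\ell\xb)$ are added to the server's pair, the buffer is emptied, and the new server pair becomes the device's copy. Copies change at no other time.

\subsection{Theoretical Performance Guarantee}

Fix $\delta\in(0,1)$. For $n\ge1$, let $\iota_n=\log\big((n+1)^3/\delta\big)$ and
\begin{equation}\label{eq:radius}
\begin{aligned}
\beta^*_k(n)={}&\sqrt{\lambda_k}S_k+\epsilon_kL_k\sqrt{o_k+n}\\
&+R_k\sqrt{1+M_k\alpha_k}\sqrt{d_k\log\Big(1+\frac{(o_k+n)L_k^2}{d_k\lambda_k}\Big)+2\iota_n}
+R_kM_k\sqrt{2\alpha_k(1+2\iota_n)} .
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:noise} and~\ref{as:group} hold, and suppose that $\beta^*_k(N_k(t))\le\beta_{k,t}\le\beta_{k,T}$ in every round $t$ of every pool $k$. Then, with probability at least $1-\delta$,
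\begin{equation}\label{eq:main}
\mathrm{Reg}(T)\le 2\sum_{k=0}^K\beta_{k,T}\sqrt{2(1+M_k\alpha_k)N_k(T)\Gamma_k}
+\Delta\Big(K+\sum_{k=0}^KM_k\Gamma_k\Big),
\end{equation}
where
\[
\Gamma_k=d_k\log_2\Big(1+\frac{N_k(T)L_k^2}{d_k(\lambda_k+\rho_k)}\Big).
\]
\end{theorem}

\textbf{Recovering the theorem of Wu et al.} In asymptotic statements we treat $L_k,S_k,R_k,\lambda_k$ as constants. Put $\bar N_k=o_k+N_k(T)$ and $\Lambda_k=\log\big((1+\bar N_kL_k^2/\lambda_k)/\delta\big)$. Theorem~1 of~\cite{cans} prescribes radii $\beta^b=\mathcal O(B_0)$ and $\beta^f_k=\mathcal O(B_k)$, where
\[
B_k=\sqrt{\lambda_k}S_k+\big(\sqrt{1+M_k\alpha_k}+M_k\sqrt{2\alpha_k}\big)\Big(R_k\sqrt{d_k\Lambda_k}+\sqrt{\lambda_k}S_k+\epsilon_kL_k\sqrt{\bar N_k}\Big).
\]
Let $c_k=\max\{1,\lambda_k/L_k^2\}$. Bernoulli's inequality gives $1+n\le(1+nL_k^2/\lambda_k)^{c_k}$. For $1\le n\le N_k(T)$ we therefore have $1\le\iota_n\le3c_k\Lambda_k$, and hence $\beta^*_k(n)\le3\sqrt{c_k}B_k$. So Theorem~\ref{thm:main} applies to the radii $3\sqrt{c_k}B_k$ and to any larger multiple of $B_k$. If $N_k(T)$ is not known in advance, $N_k(t)$ can replace it in round $t$. Written out, the first sum in~\eqref{eq:main} is a constant times
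\[
\beta^b_T\sqrt{d_b(1+M\alpha_b)T\log\Big(1+\frac{TL_b^2}{\lambda_bd_b}\Big)}
+\sum_{k=1}^K\beta^f_{k,T}\sqrt{d_f(1+M_k\alpha_f)N_k(T)\log\Big(1+\frac{N_k(T)L_f^2}{d_f(\lambda_f+\rho_k)}\Big)} .
\]
This is the bound of \cite[Theorem~1]{cans}, which is stated there for $\epsilon=1/(M\sqrt T)$.

\begin{remark}
The last term of~\eqref{eq:main} is $\mathcal O(\sum_kM_k\Gamma_k)$, which is logarithmic in $T$. The detailed form of the theorem of Wu et al.\ \cite[Theorem~2]{cans} has the larger term $\mathcal O(\sum_k\beta_{k,T}d_kM_k\Gamma_k)$ in its place, and their main statement suppresses it in $\widetilde{\mathcal O}$. Some such term is necessary when $T$ is small. Take $T=M$, $K=1$, $n_{\mathrm{off}}=0$, $\epsilon=0$ and $\alpha_f=\alpha_b=M^{-2}$, and activate each device once. Let two partition points have equal front-end features and back-end features $\mathbf e_1,\mathbf e_2$. With the radii above, no decision depends on $\Tf^b$. The regret is thus at least $M/2$ for some $\Tf^b\in\{\mathbf e_1,\mathbf e_2\}$, while the first sum in~\eqref{eq:main} is $\mathcal O(\sqrt M\log M)$ for fixed $\delta$.
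\end{remark}

\textbf{Case study.} As in~\cite{cans}, let the groups have equal sizes and a common value $\rho_k=\rho$, and let each device be active $T_1$ times. Take $\alpha_k=M_k^{-2}$, $\epsilon=1/(M\sqrt T)$ and $n_{\mathrm{off}}\le T$. The radii are then $\widetilde{\mathcal O}(\sqrt{d_k})$, and
\[
\frac{\mathrm{Reg}(T)}{M}\le\widetilde{\mathcal O}\Bigg(d_b\sqrt{\frac{T_1}{M}}+d_f\sqrt{\frac{KT_1}{M}\log\Big(1+\frac{MT_1L_f^2}{Kd_f(\lambda_f+\rho)}\Big)}+d_f+d_b\Bigg).
\]

\subsection{Communication Complexity}

On every run, pool $k$ makes at most
\begin{equation}\label{eq:comm}
(M_k+2+2/\alpha_k)\,\Gamma_k
\end{equation}
uploads. This has the same order as the per-pool bounds in~\cite{he,cans}.

\section{Conclusion}

The regret bound for FedLinUCB-DW follows from one confidence lemma and one count of batches. Grouping enters only through a bias in the radius, and the gain from the warm start only through the number of times a determinant can double. The count is deterministic and does not depend on how features are chosen, so it applies to any algorithm that shares Gram matrices by the rule~\eqref{eq:test}.

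\clearpage
\begin{center}{\LARGE\bfseries Supplementary Material}\end{center}

\section*{Notations and Tools}

Until the proof of Theorem~\ref{thm:main}, we fix one pool and drop its index $k$ from everything except $M_k$. In a round $t$ of the pool, $\xb_t$ is the chosen feature and $w_t=\|\xb_t\|_{\Sg_{m_t}^{-1}}$ is its \emph{width}, computed from the copy used in~\eqref{eq:select}.

Cut the sequence of rounds of each device after each of its uploads, and call the pieces \emph{batches}. All rounds of a batch use the same copy. Every batch ends with an upload, except possibly the last batch of each device.

\textbf{Trace and determinant.} If $\Vb\succ0$ and $\Wb=\sum_s\xb_s\xb_s^\top$, then
\begin{equation}\label{eq:trace}
\sum_s\|\xb_s\|^2_{\Vb^{-1}}\le\frac{\det(\Vb+\Wb)}{\det\Vb}-1 .
\end{equation}
Indeed, in terms of the eigenvalues $\nu_j\ge0$ of $\Vb^{-1/2}\Wb\Vb^{-1/2}$, this says $\sum_j\nu_j\le\prod_j(1+\nu_j)-1$. Between rounds, no buffer satisfies~\eqref{eq:test}. So for every device $m$,
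\begin{equation}\label{eq:buffer}
\sum_{s\text{ in the buffer of }m}w_s^2\le\alpha,
\qquad\text{and hence}\qquad
\Sg^\loc_m\preceq\alpha\Sg_m\preceq\alpha\Sg^\ser .
\end{equation}
The second statement holds because each $\nu_j$ is at most $\sum_j\nu_j$, and because a copy is an earlier value of the increasing matrix $\Sg^\ser$.

\textbf{Self-normalized inequality \cite[Theorem~1]{aps}.} Let $\zb_s\in\mathbb R^d$ be $\mathcal F_{s-1}$-measurable, and let $\eta_s$ be $\mathcal F_s$-measurable and $R$-sub-Gaussian conditionally on $\mathcal F_{s-1}$. Fix $\Vb\succ0$ and $\iota>0$, and put $\Vb_t=\Vb+\sum_{s\le t}\zb_s\zb_s^\top$. With probability at least $1-e^{-\iota}$, for all $t$,
\begin{equation}\label{eq:sn}
\Big\|\sum_{s\le t}\eta_s\zb_s\Big\|^2_{\Vb_t^{-1}}\le R^2\Big(\log\frac{\det\Vb_t}{\det\Vb}+2\iota\Big).
\end{equation}

\section*{Proofs of the Regret Upper Bound}

\begin{lemma}[Confidence Bound]\label{lem:conf}
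Say that the pool \emph{fails at $n$} if it has an $n$-th round $t$ and, at the start of that round, $\|\widehat\Tf_{m_t}-\Tf_{m_t}\|_{\Sg_{m_t}}>\beta^*(n)$. For each $n\ge1$, this has probability at most $\delta/(n+1)^2$.
\end{lemma}

\begin{IEEEproof}
At a moment between rounds, let $\ub^\all$, $\ub^\ser$ and $\ub^\loc_m$ be the sums of $\eta_s\xb_s$ over all samples of the pool so far, over those at the server, and over those in the buffer of $m$. The first two sums include the offline samples. Put $\Sg^\all=\Sg^\ser+\sum_m\Sg^\loc_m$. We apply~\eqref{eq:sn} $n+1$ times with $\iota=\iota_n$, setting $\zb_s=\mathbf 0$ on all items not mentioned.

First take $\Vb=\lambda\Ib$ and $\zb_s=\xb_s$ for every sample of the pool. Bounding the determinant by the AM--GM inequality, we get at all moments before the $n$-th round
\begin{equation}\label{eq:all}
\|\ub^\all\|^2_{(\Sg^\all)^{-1}}\le R^2\Big(d\log\Big(1+\frac{(o+n)L^2}{d\lambda}\Big)+2\iota_n\Big).
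\end{equation}

Next number the batches in the order of their first rounds. For each $j\in[n]$, take $\Vb=\Ib$ and $\zb_s=(\alpha\Sg_{m_s})^{-1/2}\xb_s$ for the rounds $s$ of batch $j$. Both the batch of a round and the copy it uses are known before its noise, so~\eqref{eq:sn} applies. While batch $j$ sits in the buffer of a device $m$, \eqref{eq:buffer} gives $\sum_s\|\zb_s\|^2\le1$. Then $\Vb_t\preceq2\Ib$ and $\log\det\Vb_t\le\operatorname{tr}(\Vb_t-\Ib)\le1$, so
\begin{equation}\label{eq:loc}
\|\ub^\loc_m\|^2_{\Sg_m^{-1}}=\alpha\Big\|\sum_s\eta_s\zb_s\Big\|^2\le2\alpha R^2(1+2\iota_n).
\end{equation}
Fewer than $n$ batches begin before the $n$-th round. Thus, outside an event of probability at most $(n+1)e^{-\iota_n}=\delta/(n+1)^2$, both~\eqref{eq:all} and~\eqref{eq:loc} hold for all devices at all moments before that round. Assume that they do.

The copy used in the $n$-th round was the server's pair at one such moment, and we evaluate all quantities at that moment. We have $\ub^\ser=\ub^\all-\sum_m\ub^\loc_m$. By~\eqref{eq:buffer}, $\Sg^\all\preceq(1+M_k\alpha)\Sg^\ser$ and $\Sg_m\preceq\Sg^\ser$. Hence
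\[
\|\ub^\ser\|_{(\Sg^\ser)^{-1}}\le\sqrt{1+M_k\alpha}\,\|\ub^\all\|_{(\Sg^\all)^{-1}}+\sum_m\|\ub^\loc_m\|_{\Sg_m^{-1}},
\]
which is at most the second line of~\eqref{eq:radius}.

Finally, let $\Tf$ be the parameter of the device active in the $n$-th round, and let $\widehat\Tf=(\Sg^\ser)^{-1}\Bf^\ser$ be its estimate. Let the rows of $\Xb$ be the at most $o+n$ features at the server, so that $\Sg^\ser=\lambda\Ib+\Xb^\top\Xb$. For a sample $s$ produced by device $m$, put $\zeta_s=\langle\Tf_m-\Tf,\xb_s\rangle$, so that $|\zeta_s|\le\epsilon L$. Then
\[
\Sg^\ser(\widehat\Tf-\Tf)=\ub^\ser+\Xb^\top\boldsymbol\zeta-\lambda\Tf .
\]
Take $(\Sg^\ser)^{-1}$-norms. The left side becomes $\|\widehat\Tf-\Tf\|_{\Sg^\ser}$. Since $\Xb(\Sg^\ser)^{-1}\Xb^\top\preceq\Ib$ and $\Sg^\ser\succeq\lambda\Ib$, the last two terms contribute at most $\epsilon L\sqrt{o+n}+\sqrt\lambda S$. This is the first line of~\eqref{eq:radius}.
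\end{IEEEproof}

\begin{lemma}[Sum of Squared Widths]\label{lem:width}
On every run, there is a set $\mathcal E$ of at most $M_k\Gamma$ rounds such that the other rounds of the pool satisfy
\[
\sum_{t\notin\mathcal E}w_t^2\le2(1+M_k\alpha)\Gamma .
\]
\end{lemma}

\begin{IEEEproof}
The initial server matrix satisfies $\Sg^\init\succeq(\lambda+\rho)\Ib$. The AM--GM inequality therefore gives
\begin{equation}\label{eq:volume}
\frac{\det(\Sg^\init+\sum_t\xb_t\xb_t^\top)}{\det\Sg^\init}\le\Big(1+\frac1d\sum_t\|\xb_t\|^2_{(\Sg^\init)^{-1}}\Big)^d\le2^\Gamma .
\end{equation}
If $\Gamma\le1$, take $\mathcal E=\emptyset$. Every copy dominates $\Sg^\init$, so~\eqref{eq:trace} gives $\sum_tw_t^2\le2^\Gamma-1\le\Gamma$.

Now let $\Gamma>1$. Define the \emph{level} of a server matrix $\Sg$ as $\lfloor\log_2(\det\Sg/\det\Sg^\init)\rfloor$. Levels do not decrease with time, and they lie in $[0,\Gamma]$ by~\eqref{eq:volume}. Call a batch \emph{fresh} if it ends with an upload that leaves the level of the device's copy unchanged.

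\emph{The fresh batches of one level contribute at most $1$ in total.} Let $\Vb$ and $\Vb'$ be the first and last server matrices of that level. Each of these batches uses a copy that dominates $\Vb$, and its upload is one of the steps that take the server from $\Vb$ to $\Vb'$. Their combined Gram matrix is thus at most $\Vb'-\Vb$. By~\eqref{eq:trace}, their squared widths sum to at most $\det\Vb'/\det\Vb-1\le1$.

\emph{Any other batch contributes at most $\alpha$, apart from its uploading round.} The rest of the batch is the content of a buffer between rounds, so this is~\eqref{eq:buffer}.

A batch that is not fresh either raises the level of its device's copy or is never uploaded. Each device has at most $\Gamma$ batches of the first kind and at most one of the second. Let $\mathcal E$ consist of the uploading rounds of the batches of the first kind. Then $|\mathcal E|\le M_k\Gamma$ and
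\[
\sum_{t\notin\mathcal E}w_t^2\le(\Gamma+1)+M_k(\Gamma+1)\alpha\le2(1+M_k\alpha)\Gamma ,
\]
as claimed.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
We restore the pool index. By Lemma~\ref{lem:conf}, the expected number of pairs $(k,n)$ such that pool $k$ fails at $n$ is at most $(K+1)\delta\sum_{n\ge1}(n+1)^{-2}\le(K+1)\delta$. By Markov's inequality, with probability at least $1-\delta$ there are at most $K$ such pairs. Set aside the corresponding rounds, together with the sets $\mathcal E_0,\dots,\mathcal E_K$ of Lemma~\ref{lem:width}. Each of these rounds costs at most $\Delta$, which accounts for the last term of~\eqref{eq:main}.

Consider any other round $t$, and let $m=m_t$. For $k\in\{0,g(m)\}$ and all $p$, the Cauchy--Schwarz inequality gives
\[
|\langle\widehat\Tf_{k,m}-\Tf_{k,m},\xb_{k,p}\rangle|\le\beta_{k,t}\|\xb_{k,p}\|_{\Sg_{k,m}^{-1}} .
\]
So the objective in~\eqref{eq:select} is at most $\mu_m(p)$ at every $p$, and at least $\mu_m(p_t)-2\sum_{k\in\{0,g(m)\}}\beta_{k,t}w_{k,t}$ at its minimizer $p_t$. The regret of the round is therefore at most $2\sum_{k\in\{0,g(m)\}}\beta_{k,T}w_{k,t}$. By Cauchy--Schwarz and Lemma~\ref{lem:width}, the widths of pool $k$ over these rounds sum to at most $\sqrt{2(1+M_k\alpha_k)N_k(T)\Gamma_k}$. Summing over the pools proves~\eqref{eq:main}.
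\end{IEEEproof}

\section*{Proof of the Communication Complexity}

Fix a pool and a batch that ends with an upload. Define the $\nu_j$ as after~\eqref{eq:trace}, from the copy and the Gram matrix of this batch. By~\eqref{eq:test}, its squared widths sum to
\[
\sum_j\nu_j\ge\log\prod_j(1+\nu_j)>\log(1+\alpha)\ge\frac{\alpha}{1+\alpha}.
\]
The proof of Lemma~\ref{lem:width} shows that, after at most $M_k\Gamma$ uploaded batches are removed, the squared widths of the remaining uploaded batches total at most $2\Gamma$. (For $\Gamma>1$ the fresh batches remain, and for $\Gamma\le1$ nothing is removed.) So at most $2\Gamma(1+1/\alpha)$ batches remain, which proves~\eqref{eq:comm}.

\end{document}
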